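# Learning by Similarity without Forgone Payoffs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study players who learn across a family of 2×2 games by averaging past payoffs in similar games, but who see only the payoffs they receive and experiment with probability ε. When forgone payoffs are observed and similarity is narrow and symmetric, contagion is known to select the risk-dominant equilibrium. We show that without them it selects the payoff-dominant equilibrium as ε becomes small. The result holds for monotone families of symmetric games that have dominance regions and in which each player weakly prefers her action to be matched. It requires a common similarity function from a class containing the normal density, with a width that is small but large relative to observation noise. Selection is almost sure from every initial history. For each ε the limiting threshold is explicit: it gives weight (1−2ε)² to payoff dominance and the rest to risk dominance. In symmetric games with a safe action, risk dominance returns when noise is large relative to similarity.

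Keywords: Similarity, learning, contagion, bandit feedback, selection bias, payoff dominance.

## 1 Introduction

An investor who passes up a project seldom finds out what it would have paid. When a new project comes along, she can look back on similar ones, but only on those she undertook. Her experience is a selected sample. If returns depend on other investors who select projects in the same way, this sample overstates how often they will join her.

This paper asks what such selection does to contagion through learning. Steiner and Stewart (2007) study players who meet a new game in each period and estimate payoffs by similarity-weighted averages of past payoffs. Behavior spreads from games with a dominant action to neighboring games, and from there onward. In the game of Table 1, with narrow and symmetric similarity, their players end up investing when $\theta>1/2$, where investment is risk dominant. Those players observe the return to investing whether or not they invest. Steiner and Stewart treat this as a simplification, and remark in their Section 3 that a small probability of experimentation would lead to nearly the same outcome.

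| | Invest (1) | Stay out (0) |
|---|---|---|
| **Invest (1)** | $\theta,\ \theta$ | $\theta-1,\ 0$ |
| **Stay out (0)** | $0,\ \theta-1$ | $0,\ 0$ |

Table 1: The investment game.

We find a very different outcome when players average the payoffs they have received. Suppose that $\theta$ is observed exactly, similarity is normal, and each player departs from her intended action with probability $\varepsilon$. As similarity becomes narrow, the long-run threshold tends to $2\varepsilon(1-\varepsilon)$. With rare experimentation, players therefore invest in nearly every game in which joint investment is profitable, however long their initial history of failure.

The reason can be seen at the boundary between the two behaviors. A player there knows investment mostly from the side where both players invest, and knows staying out mostly from the side where both stay out. In effect she compares the payoffs of two equilibria, and the boundary moves in favor of the better one.

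The difficulty is to show that this picture describes the process from every starting point. A player's estimates now depend on her own past strategy, and the iterated dominance argument used with full feedback stalls at the risk-dominant threshold. We replace it with two tools. Theorem 3.1 shows that a dominant action, in a strong sense of dominance, spreads almost surely unless a certain deterministic process has a solution that blocks it. Lemma 4.1 is an energy estimate that forces the players to act identically in any such solution.

Our main result, Theorem 4.1 with Corollary 4.1, identifies the threshold for every $\varepsilon\in(0,1/2)$ in monotone families of symmetric games with dominance regions in which players weakly prefer to be matched. It assumes a common, narrow, positive definite and analytic similarity function, and noise that is small relative to its width. Small differences between the players are allowed. As $\varepsilon$ falls from $1/2$ to $0$, the threshold moves from one of Harsanyi and Selten's (1988) criteria, risk dominance, to the other, payoff dominance. The theorem also covers some games in which players do not prefer to be matched, including Aumann's (1990) stag hunt. For games with a safe action we treat asymmetric payoffs and a weak-link game with many players, and we bound the outcome under larger noise.

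Section 2 works through the example. Section 3 presents the model and the reduction to a deterministic process. Section 4 derives the selection results, and Section 5 discusses earlier work.

## 2 Example

This section is heuristic. Take the payoffs of Table 1, let $\theta$ be uniformly distributed and observed exactly, and let similarity be a narrow normal density.

Suppose that both players have long intended to invest exactly when $\theta>k$. Half of the similarity weight at $k$ lies on each side of $k$. A player invested in a fraction $1-\varepsilon$ of the periods above $k$, and was then joined with probability $1-\varepsilon$. She invested in a fraction $\varepsilon$ of the periods below $k$, and was then joined with probability $\varepsilon$. Among her investments near $k$, the share in which she was joined is thus

$$q=(1-\varepsilon)^2+\varepsilon^2. \tag{1}$$

Her estimated return at $k$ is about $k-1+q$. The threshold should therefore fall when $k>1-q=2\varepsilon(1-\varepsilon)$, and rise in the opposite case.

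This calculation presumes that the players use the same strategy. If player 1 has instead been investing alone on a stretch below $k$, her estimate at $k$ is only about $k-1/2$. An argument that allows for the worst case below $k$ cannot pass $1/2$. To go further, one must show that miscoordination dies out, even if the players invest alone on finely interleaved sets of states that move over time.

The force that removes miscoordination is simple. The players have the same joint investments on record. Whoever has invested more often near a given state has therefore failed more often there, and is the more pessimistic. Whenever they disagree, the one who invests is the one who has invested less. Section 4.1 turns this negative feedback into exact agreement.

## 3 The Learning Model

Two players choose between actions 0 and 1 in periods $t=1,2,\dots$. In period $t$, a state $\theta_t$ is drawn from an open interval $\Theta$ with density $\phi$. Player $i$ observes $x^i_t=\theta_t+\sigma\eta^i_t$, where $\sigma\ge0$ and $\eta^i_t$ has distribution $F$. All draws are independent. Her payoff from action $a$ against $a'$ is $u^i(\theta,a,a')$. Suppressing the state, we write

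$$R^i=u^i(\theta,1,1),\quad S^i=u^i(\theta,1,0),\quad T^i=u^i(\theta,0,1),\quad P^i=u^i(\theta,0,0),$$

and drop the superscript when payoffs are symmetric. Action 0 is *safe* if $T^i=P^i=0$ for both players at all states. An action is *obviously dominant* at $\theta$ if, for each player, its worst payoff strictly exceeds the best payoff of the other action (compare Li 2017). With a safe action this is just strict dominance.

Given a similarity function $g$ and a width $\tau>0$, player $i$ estimates the payoff of action $a$ at signal $x$ by

$$\hat u^i_t(a,x)=\frac{\sum_{\ell<t:\ a^i_\ell=a}u^i(\theta_\ell,a,a^j_\ell)\,g\big((x^i_\ell-x)/\tau\big)}{\sum_{\ell<t:\ a^i_\ell=a}g\big((x^i_\ell-x)/\tau\big)}, \tag{2}$$

where $j$ is her opponent. The sums may include an arbitrary finite initial history. Her *intended action* $b^i_t(x)$ is the one with the higher estimate. If the estimates are tied or undefined, she follows an arbitrary measurable rule based on the history and her signal. Her actual action $a^i_t$ differs from $b^i_t(x^i_t)$ with probability $\varepsilon\in(0,1/2)$, independently of everything else. She needs to know only her own signals, actions and realized payoffs.

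We maintain four assumptions.

**A1.** Payoffs are bounded and continuous in $\theta$.

**A2.** The density $\phi$ is bounded, continuous and positive on $\Theta$.

**A3.** The distribution $F$ is atomless and symmetric about zero.

**A4.** The function $g$ is an even, positive, uniformly continuous probability density.

Along a realization of the process, an action is *learned* on a set of signals if, after some period, both players always intend it at every signal in the set.

Our results concern small $\tau$, with $\sigma/\tau$ close to a given *noise ratio* $\lambda\in[0,\infty)$. A *$\gamma$-variant* of the model is a process with $\tau<\gamma$ and $|\sigma/\tau-\lambda|<\gamma$ in which each player may have her own experimentation probability, payoff function and similarity function. These must lie within $\gamma$ of $\varepsilon$, of $u^i$ in the supremum norm, and of $g$ in $L^1$, respectively. They satisfy A1 and A4, except that similarity need not be even.

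**Definition.** Action $a$ is *selected* on $J$ at noise ratio $\lambda$ if there is $\gamma>0$ such that, in every $\gamma$-variant, for every initial history and tie-breaking rule, $a$ is almost surely learned on $J$.

Throughout, $J$ denotes a compact subinterval of $\Theta$ of positive length.

### 3.1 Long-run Characterization

We look at play near one state $\theta$, measuring distance $y$ from it in units of $\tau$ and time $r$ on a logarithmic scale. On this scale payoffs are constant, and an equally weighted average over the past becomes an exponentially weighted one.

Let $Z$ be the space of points $(r,y,\eta^1,\eta^2)\in\mathbb R^4$ with measure $dr\,dy\,F(d\eta^1)F(d\eta^2)$, and write $y^i=y+\lambda\eta^i$. A *pattern* $\mu$ measurably assigns to each point of $Z$ a distribution over intended pairs $(b^1,b^2)$, in such a way that the probability of $b^i=1$ is a function $\beta^i(r,y^i)$. Correlation is allowed, since it can arise in limits of finely interleaved strategies. Statements about patterns are understood to hold almost everywhere.

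Let $\mu^\varepsilon$ be the resulting distribution of actual actions. Player $i$'s *record* at time $s$ and signal $x$ is the probability vector

$$m^i_{aa'}(s,x)=\int_Z \mathbf 1\{r<s\}\,e^{r-s}\,g(y^i-x)\,\mu^\varepsilon(a^i=a,\ a^j=a'). \tag{3}$$

Its entries are at least $\varepsilon^2$. With payoffs evaluated at $\theta$, her estimated gain from action 1 is

$$\Delta^i=\frac{R^im^i_{11}+S^im^i_{10}}{m^i_{11}+m^i_{10}}-\frac{T^im^i_{01}+P^im^i_{00}}{m^i_{01}+m^i_{00}}. \tag{4}$$

We say that $\beta^i$ *obeys* a function if $\beta^i=1$ where the function is positive and $\beta^i=0$ where it is negative. A pattern is a *solution at $\theta$* if each $\beta^i$ obeys $\Delta^i$.

**Definition.** Action $a$ is *blocked* at $\theta$ if there is a solution at $\theta$ in which both players intend $a$ at all times at all positive signals, and yet some player does not strictly prefer $a$ at $(s,x)=(0,0)$.

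By A3 and A4, the reflection $(y,\eta)\mapsto(-y,-\eta)$ lets us replace "positive" by "negative" in this definition.

When action 0 is safe, $\Delta^i$ has the sign of

$$N^i=R^im^i_{11}+S^im^i_{10}. \tag{5}$$

In that case we extend the definitions of solutions and blocking to $\varepsilon=0$ by using $N^i$ in place of $\Delta^i$.

**Lemma 3.1.** *Suppose that action 0 is safe, and fix $\lambda$. The set of pairs $(\theta,\varepsilon)$ at which a given action is blocked is closed in $\Theta\times[0,1/2)$.*

**Theorem 3.1.** *Fix $\varepsilon\in(0,1/2)$ and $\lambda\ge 0$. If action $a$ is obviously dominant at some state in $J$ and is blocked at no state in $J$, then $a$ is selected on $J$.*

Both proofs are in the appendix. For the theorem, we magnify play at the edge of the interval on which $a$ has been learned. If this edge stops inside $J$, the magnified play converges to a blocking solution. The argument does not require strategies to be monotone or play to converge beyond the edge.

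## 4 Limit Results and Comparative Statics

### 4.1 Narrow Similarity and Smaller Noise

In this subsection and the next, the noise ratio is $\lambda=0$, which covers exact observation of the state. In both we also impose the following assumption.

**A5.** The integral $\int|z|g(z)\,dz$ is finite, the Fourier transform $\hat g$ is strictly positive, and the convolution $g*f$ is real analytic for every bounded measurable $f$.

The normal density, the logistic density and Student's densities with more than one degree of freedom satisfy A5. Each is a scale mixture of centered normals, so $\hat g>0$. Each also extends holomorphically to a strip on which $|g(x+iy)|\le Cg(x)$, which gives analyticity.

The next lemma, proved in the appendix, captures the negative feedback described in Section 2.

**Lemma 4.1.** *Assume A4 and A5. Let $h$ be bounded and measurable on $\mathbb R^2$, and let*

$$D(s,x)=\int_{-\infty}^s\int_{\mathbb R} e^{r-s}g(y-x)\,h(r,y)\,dy\,dr. \tag{6}$$

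*If $hD\le0$ almost everywhere, then $D$ is identically zero.*

Let payoffs be symmetric. With $q$ as in (1), define

$$G_\varepsilon(\theta)=q\,(R-P)+(1-q)(S-T). \tag{7}$$

Action 1 is *favored* at $\theta$ if at least one of the following holds:

(i) $P\ge S$, $\ (1-\varepsilon)(R-T)>\varepsilon(P-S)$, and $G_\varepsilon(\theta)>0$;

(ii) $\min\{R,(R+S)/2\}>\max\{T,P\}$.

Exchanging the labels of the actions gives the definition for action 0. For small $\varepsilon$, condition (i) holds in any game in which $(1,1)$ and $(0,0)$ are strict equilibria and $(1,1)$ is payoff dominant. Condition (ii) is a weakening of obvious dominance.

**Theorem 4.1.** *Assume A1–A5, symmetric payoffs and $\lambda=0$. If an action is favored at every state in $J$ and obviously dominant at some state in $J$, then it is selected on $J$.*

*Proof.* Consider action 1. By Theorem 3.1, it suffices to take a solution at a favored state in which both players intend 1 at all positive signals, and to show that $\Delta^i(0,0)>0$ for both players.

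Suppose that (ii) holds. Given an intended pair, the probability of the outcome $(1,1)$ minus that of $(1,0)$ is at most $(1-\varepsilon)(1-2\varepsilon)$ in absolute value. It equals this number when both players intend 1. Positive signals carry half of the weight at the origin, so $m^i_{11}\ge m^i_{10}$ there. The estimate for action 1 is then a convex combination of $R$ and $(R+S)/2$. It exceeds the estimate for action 0, which is at most $\max\{T,P\}$.

Now suppose that (i) holds, so that in particular $R>T$. Write $m=m^1$. Since $\lambda=0$, we have $m^2_{aa'}=m_{a'a}$.

*Step 1: the players have the same estimates.* Multiplying $\Delta^1$ by its two denominators gives

$$\Pi^1=(R-P)m_{11}m_{00}+(S-T)m_{10}m_{01}+(R-T)m_{11}m_{01}-(P-S)m_{10}m_{00}.$$

The corresponding expression $\Pi^2$ has $m_{10}$ and $m_{01}$ exchanged. Setting $D=m_{10}-m_{01}$, we obtain

$$\Pi^1-\Pi^2=-D\,\big[(R-T)m_{11}+(P-S)m_{00}\big], \tag{8}$$

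and the bracket is positive. The function $D$ is the difference between the players' recorded frequencies of action 1. It therefore has the form (6) with $h=(1-2\varepsilon)(\beta^1-\beta^2)$.

Where $h>0$, we have $\beta^1>0$ and $\beta^2<1$. Hence $\Pi^1\ge0\ge\Pi^2$, and (8) gives $D\le0$. Likewise $D\ge0$ where $h<0$. By Lemma 4.1, $D$ vanishes, so $\Pi^1=\Pi^2=:\Pi$.

*Step 2: the players intend the same action.* For each $s$, the function $\Pi(s,\cdot)$ is analytic by A5. As $x\to+\infty$, the record tends to that generated by the intended pair $(1,1)$. At that record,

$$\Delta^i=(1-\varepsilon)(R-T)-\varepsilon(P-S)>0. \tag{9}$$

Thus $\Pi(s,\cdot)$ is not identically zero, and its zeros form a null set. It follows that the intended pair is almost everywhere $(1,1)$ or $(0,0)$.

*Step 3: both strictly prefer action 1 at the origin.* The intended pair $(1,1)$ has weight $p\ge1/2$ in the record at the origin. With $w=(p-\tfrac12)(1-2\varepsilon)$, this record is

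$$m_{11}=\tfrac q2+w,\qquad m_{00}=\tfrac q2-w,\qquad m_{10}=m_{01}=\tfrac{1-q}2,$$

where $0\le w\le\frac12-\varepsilon$. Substitution gives

$$\Pi(0,0)=\tfrac14G_\varepsilon(\theta)+\tfrac{1-q}{2}(R-T+P-S)\,w-(R-P)\,w^2.$$

This quadratic is positive at $w=0$ by (i), and at $w=\frac12-\varepsilon$ by (9). It is concave if $R\ge P$, and increasing on $w\ge0$ if $R<P$. In either case it is positive on the whole range. □

In monotone families, the theorem determines play on both sides of a single threshold. The conditions $R\ge S$ and $P\ge T$ below say that each player weakly prefers her action to be matched. They hold in every game with a safe action and strategic complementarities.

**Corollary 4.1.** *Assume A1–A5, symmetric payoffs and $\lambda=0$. Suppose that $R\ge S$ and $P\ge T$ at every state, that $R-P$ and $S-T$ are strictly increasing in $\theta$, and that each action is obviously dominant at some state. Then $G_\varepsilon$ has a unique root $\theta_\varepsilon$. Action 1 is selected on every $J$ strictly above $\theta_\varepsilon$, and action 0 on every $J$ strictly below it.*

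*Proof.* The function $G_\varepsilon$ is continuous and strictly increasing. It is positive where action 1 is obviously dominant and negative where action 0 is. Hence the root exists and is unique.

Let $\theta>\theta_\varepsilon$. If $S>P$, then $R\ge S>P\ge T$, and (ii) holds. Otherwise (i) holds, because $\varepsilon\le q\le1-\varepsilon$ and

$$(1-\varepsilon)(R-T)-\varepsilon(P-S)=G_\varepsilon(\theta)+(1-\varepsilon-q)(R-S)+(q-\varepsilon)(P-T)>0.$$

Enlarge $J$ to contain a state at which action 1 is obviously dominant, and apply Theorem 4.1. The argument for action 0 is symmetric. □

For Table 1, with $\Theta$ bounded and containing $[0,1]$, the corollary gives $\theta_\varepsilon=2\varepsilon(1-\varepsilon)$.

For an application outside the corollary, let $(R,S,T,P)=(9+\theta,\theta,8,7)$, with $\Theta$ bounded and containing $[0,9]$. At $\theta=0$ this is the stag hunt in which Aumann (1990) argued that even an agreement would not secure the efficient equilibrium. If $\varepsilon\le1/10$, then $q\ge0.82$. Condition (i) then holds on $[0,7]$, condition (ii) holds on $[7,9]$, and action 1 is obviously dominant at $9$. The efficient action is therefore selected on $[0,9]$.

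With a safe action, efficient selection does not depend on symmetric payoffs.

**Proposition 4.1.** *Assume A1–A5 and $\lambda=0$, and let action 0 be safe. Suppose that $R^i\ge S^i$, that both are strictly increasing in $\theta$, and that each action is obviously dominant at some state. Let $\theta_e$ be the root of $\min\{R^1,R^2\}$, and suppose that $S^i(\theta_e)<0$ for both players. Fix $J$ not containing $\theta_e$. For all sufficiently small $\varepsilon>0$, action 1 is selected on $J$ if $J$ lies above $\theta_e$, and action 0 if it lies below.*

*Proof.* Enlarge $J$, on the same side of $\theta_e$, to contain a state at which the relevant action is obviously dominant. We show that for small $\varepsilon$ this action is blocked nowhere in $J$.

Let $J$ lie below $\theta_e$. At each of its states, some player $i$ has $S^i\le R^i<0$, so she always strictly prefers action 0. Her opponent then has $\Delta^j=\varepsilon R^j+(1-\varepsilon)S^j$. For small $\varepsilon$ this is negative throughout $J$.

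Let $J$ lie above $\theta_e$, so that $R^1,R^2>0$ on $J$. At a state with $S^i>0$, player $i$ always strictly prefers action 1. Then $\Delta^j=(1-\varepsilon)R^j+\varepsilon S^j$, which is positive for small $\varepsilon$, uniformly on $J$. Consequently, if action 1 were blocked somewhere in $J$ for arbitrarily small $\varepsilon$, Lemma 3.1 would give a blocking solution with $\varepsilon=0$ at a state where $S^1,S^2\le0$.

In such a solution, put $L_i=-S^i/R^i\ge0$ and $m=m^1$, and let

$$D=N^1/R^1-N^2/R^2=L_2m_{01}-L_1m_{10}.$$

This has the form (6) with $h=L_2\bar\mu(0,1)-L_1\bar\mu(1,0)$, where $\bar\mu$ is the average of $\mu$ over $\eta$. Where $h>0$, we have $\beta^1<1$ and $\beta^2>0$, so $N^1\le0\le N^2$ and $D\le0$. The case $h<0$ is symmetric.

By Lemma 4.1, $N^1/R^1=N^2/R^2$. This common function is analytic in $x$ and tends to 1 as $x\to+\infty$, so its zeros form a null set. The players thus intend the same action almost everywhere, and $m_{10}=m_{01}=0$. Hence $N^i(0,0)=R^im_{11}(0,0)\ge R^i/2>0$ for both players, which contradicts blocking. □

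These results let $\tau$ vanish before $\varepsilon$ does. A remark in the appendix shows that, in the game of Table 1, reversing the order does not restore the threshold $1/2$.

### 4.2 Comparative Statics

Under the assumptions of Corollary 4.1, let $\theta_{pd}$ be the root of $R-P$ and $\theta_{rd}$ the root of $R+S-T-P$. These are the thresholds for payoff dominance and risk dominance.

**Proposition 4.2.** *Under the assumptions of Corollary 4.1, $\theta_\varepsilon$ is monotone in $\varepsilon$. It tends to $\theta_{pd}$ as $\varepsilon\to0$ and to $\theta_{rd}$ as $\varepsilon\to1/2$.*

*Proof.* With $\kappa=2q-1=(1-2\varepsilon)^2$,

$$G_\varepsilon=\kappa\,(R-P)+(1-\kappa)\,\frac{R+S-T-P}{2}. \tag{10}$$

The two functions being averaged are continuous and strictly increasing, and they have opposite signs between their roots. The root of the average lies between these roots, and moves continuously from $\theta_{rd}$ to $\theta_{pd}$, without reversing, as $\kappa$ rises from 0 to 1. □

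Equation (10) is the criterion of risk dominance for the payoffs $(1-\kappa)u(\theta,a,a')+\kappa u(\theta,a,a)$. These are the *homo moralis* preferences of Alger and Weibull (2013). Selfish learners thus reach the threshold that the global game criterion assigns to players with degree of morality $(1-2\varepsilon)^2$.

We next vary the number of players. With $K$ players, patterns and records are distributions on $\{0,1\}^K$, and $\Delta^i$ is again the difference between two conditional expected payoffs. The proof of Theorem 3.1 applies as written.

**Proposition 4.3.** *Assume A2–A5 and $\lambda=0$, with $\Theta$ bounded and containing $[0,1]$. There are $K\ge2$ players. Action 0 is safe, and action 1 pays $\theta$ if all others choose it and $\theta-1$ otherwise. Then action 1 is selected on every $J$ strictly above*

$$\theta^K_\varepsilon=1-(1-\varepsilon)^K-\varepsilon^K,$$

*and action 0 on every $J$ strictly below it.*

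*Proof.* Action 1 is obviously dominant, and hence not blocked, when $\theta>1$. Let $\theta\le1$. All players share one record $m$, and

$$N^i=m(\text{all choose }1)-(1-\theta)\,m(a^i=1).$$

Thus $D=N^i-N^j$ has the form (6) with $h=(1-\theta)(1-2\varepsilon)(\beta^j-\beta^i)$. As before, $hD\le0$, so all the $N^i$ coincide.

The records generated by unanimous intentions 1 and 0 give $N^i$ the values

$$w_1=(1-\varepsilon)\big[(1-\varepsilon)^{K-1}-1+\theta\big],\qquad w_0=\varepsilon\big[\varepsilon^{K-1}-1+\theta\big].$$

Here $w_0+w_1=\theta-\theta^K_\varepsilon$, and $w_0\ge0$ implies $w_1>0$. Hence $w_1>0$ above the threshold and $w_0<0$ below it.

Above the threshold, take a solution in which all intend 1 at positive signals. Since $N^i\to w_1>0$ as $x\to+\infty$, analyticity makes intentions unanimous almost everywhere. Then $N^i(0,0)$ is a convex combination of $w_1$ and $(w_0+w_1)/2$, so it is positive. Below the threshold, the same argument with action 0 and $w_0$ gives $N^i(0,0)<0$. Theorem 3.1 completes the proof. □

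The threshold is about $K\varepsilon$ for small $\varepsilon$. A group of any given size therefore coordinates almost efficiently if experiments are rare enough.

### 4.3 The Role of Noise

With full feedback and symmetric similarity, the two-player threshold is $\theta_{rd}$ at every noise ratio (Steiner and Stewart 2007, Proposition 4.1 and Corollary 4.1). Here the ratio matters, because noise weakens the link between a player's past actions and her opponent's. The next result does not use A5.

**Proposition 4.4.** *Assume A1–A4 and symmetric payoffs, and let action 0 be safe. Suppose that $R>S$, that both are strictly increasing in $\theta$, and that each action is obviously dominant at some state.*

1. *For every $\lambda\ge0$ there is $\delta>0$ such that, for every $\varepsilon\in(0,1/4]$, action 1 is selected on every $J$ above $\theta_{rd}-\delta$.*
2. *For every $\varepsilon\in(0,1/2)$ and every $J$ not containing $\theta_{rd}$, the risk-dominant action is selected on $J$ at all sufficiently large $\lambda$.*

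*Proof.* Let $c=(R+S)/2$ and

$$W(x)=(1-2\varepsilon)(R-S)\Big[\Pr\big(x+\lambda(\eta^j-\eta^i)>0\big)-\tfrac12\Big].$$

For $x>0$ we have $W(x)=-W(-x)>0$. Against an opponent who intends 1 exactly at positive signals, the expected return to action 1 at signal $x$ is $c+W(x)$. Let $\pi_\pm=\varepsilon+(1-2\varepsilon)\beta^i(r,\pm x)$ be player $i$'s probability of choosing 1 at the signal $\pm x$, and define

$$I=\int_{-\infty}^0\int_0^\infty e^rg(x)\big[(\pi_++\pi_-)\,c+(\pi_+-\pi_-)\,W(x)\big]\,dx\,dr.$$

This is the value that $N^i(0,0)$ takes when $b^j$ is replaced by $\mathbf 1\{y^j>0\}$ in (3). Since $R>S$, we have $N^i(0,0)\ge I$ if both players intend 1 at positive signals. Similarly, $N^i(0,0)\le I$ if both intend 0 at negative signals.

In the first case $\pi_+=1-\varepsilon\ge\pi_-$, so $I>0$ when $c>0$. Thus action 1 is never blocked above $\theta_{rd}$.

Next let $c=0$ and $\varepsilon\in[0,1/4]$, and suppose that $N^i(0,0)\le0$. Then $\pi_-=1-\varepsilon$ almost everywhere, so player $i$ intends 1 at all signals at all negative times. For $s\le0$, it follows that

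$$N^j(s,x)=\big[(1-\varepsilon)R+\varepsilon S\big]\big(m^j_{11}+m^j_{10}\big)>0.$$

Hence player $j$ also intends 1 at all negative times, and the same formula gives $N^i(0,0)>0$, a contradiction. So action 1 is not blocked at $\theta_{rd}$ for any $\varepsilon\in[0,1/4]$. By Lemma 3.1 and compactness, it is not blocked on a neighborhood of $\theta_{rd}$ that is independent of $\varepsilon$. Enlarging $J$ as before, we obtain part 1 from Theorem 3.1.

In the second case, with $c<0$, we have $I\le\varepsilon c+\int_0^\infty gW$. Since $F$ is atomless, the integral tends to zero as $\lambda\to\infty$, uniformly in the state. For large $\lambda$, action 0 is therefore blocked nowhere on a given compact interval strictly below $\theta_{rd}$. Part 2 follows. □

Investment thus spreads strictly beyond the risk-dominant threshold at every finite noise ratio, by a margin that does not vanish with $\varepsilon$. We have not determined the exact outcome for $0<\lambda<\infty$.

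## 5 Related Literature

The environment and the idea of contagion through learning are due to Steiner and Stewart (2007, 2008), who characterize long-run play by iterated dominance in a game with subjective priors. With symmetric similarity, their threshold in Table 1 agrees with that of Carlsson and van Damme (1993). Their remark on experimentation does not specify an estimator. Our results concern players who use all of their realized payoffs, and do not apply to players who discard everything but their experiments. Beggs (2009) proves convergence to equilibrium for a rule that adjusts thresholds directly. Koh, Li and Uzui (2024) relate the selection of risk dominance to the speed of learning about a fixed state.

Rule (2) is the average-similarity rule of Gilboa and Schmeidler (1995) with random experimentation. Rules of this kind are standard for bandit problems with covariates (Yang and Zhu 2002). Esponda (2008) and Jehiel (2018) study steady states in which agents neglect selection in their data, and Jehiel shows that sampling only implemented projects makes investors overoptimistic. Comparing payoffs conditional on one's own action, as in (4), is also the basis of Spohn's (2003) dependency equilibrium. Relative to these equilibrium concepts, our contribution is to show that the bias selects a definite outcome from every initial history.

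The idea that correlated play biases the estimates of independent learners appears in work on algorithmic collusion, notably Hansen, Misra and Pai (2021) and Banchio and Mantegazza (2023). The conditional matching frequencies in (4) are what Douglas, Provost and Sundararajan (2026) call synchronicity. They find that constant random experimentation prevents collusion in a fixed prisoner's dilemma. Those papers concern a single repeated game. Here the variation of the game sustains correlation in the players' records even though their experiments are independent and never die out.

The closest mechanism for efficient selection is imitation under local interaction, where agents compare realized payoffs across a boundary (Eshel, Samuelson and Shaked 1998; Alós-Ferrer and Weidenholzer 2008). Imitators observe the payoffs of others, which our players never do. Pradelski and Young (2012) design a payoff-based rule under which efficient equilibria are stochastically stable. Our players use plain averages, and selection occurs almost surely at a fixed experimentation rate.

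Technically, the process in Section 3.1 resembles the neural field equation of Amari (1977). The proof of Lemma 4.1 combines two familiar devices, the quadratic form of a positive definite kernel and a cutoff function, with Wiener's Tauberian theorem.

## 6 Conclusion

Whether players see forgone payoffs can decide which equilibrium spreads across similar games. In the families covered by Corollary 4.1, rare experimentation leads to payoff dominance, whereas full feedback leads to risk dominance. In the investment game, reporting the returns on projects that a player declined would raise the long-run threshold from nearly zero to one half.

Several cases remain open. They include the exact outcome at intermediate noise ratios, players with substantially different similarity functions, and substantially asymmetric games without a safe action. The calculation of Section 2 also suggests that cooperation may spread into prisoner's dilemmas. There the bracket in (8) can change sign, and our argument does not apply.

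## A Appendix

**Lemma A.1.** *Let $\lambda_n\to\lambda$, and let $\mu_n$ be a pattern for the ratio $\lambda_n$ with marginals $\beta^i_n$. Along a subsequence, $\mu_n\to\mu$ and $\beta^i_n\to\beta^i$ in the weak-star topology, where $\mu$ is a pattern for $\lambda$ with marginals $\beta^i$. Moreover:*

*(a) If $g_n\to g$ in $L^1$ and $\psi_n\to\psi$ weak-star in $L^\infty(Z)$, then for every $(s,x)$,*

$$\int_Z\mathbf 1\{r<s\}e^{r-s}g_n(y+\lambda_n\eta^i-x)\,\psi_n\ \longrightarrow\ \int_Z\mathbf 1\{r<s\}e^{r-s}g(y+\lambda\eta^i-x)\,\psi.$$

*(b) If $\beta^i_n$ obeys $\Psi_n$ and $\Psi_n\to\Psi$ pointwise, then $\beta^i$ obeys $\Psi$.*

*Proof.* The relevant $L^1$ spaces are separable, so a convergent subsequence exists. Nonnegativity and total mass one pass to the limit. We repeatedly use the fact that the pairing of an $L^1$-convergent sequence with a weak-star convergent one converges.

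For $f\in L^1(Z)$, a change of variables gives

$$\int f(r,y,\eta)\,\beta^i_n(r,y+\lambda_n\eta^i)=\int f(r,x-\lambda_n\eta^i,\eta)\,\beta^i_n(r,x).$$

The translates of $f$ converge in $L^1$, by continuity of translation for each $\eta$ and dominated convergence. Taking limits and changing variables back shows that the marginal of $\mu$ is $\beta^i(r,y+\lambda\eta^i)$. The weights in (a) converge in $L^1(Z)$ for the same reason, which proves (a).

For (b), the integral of $(1-\beta^i_n)\min\{1,\Psi_n^+\}$ over any bounded rectangle is zero, and the second factor converges in $L^1$ on the rectangle. Hence $\beta^i=1$ where $\Psi>0$. The case $\Psi<0$ is symmetric. □

*Proof of Lemma 3.1.* Take blocking solutions at $(\theta_n,\varepsilon_n)\to(\theta,\varepsilon)$. Pass to a subsequence as in Lemma A.1, along which the same player lacks a strict preference at the origin. By (a), the records and hence the functions $N^i_n$ converge pointwise to those of the limiting pattern. By (b), this pattern is a solution. The condition at positive signals and the weak inequality at the origin both pass to the limit. □

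*Proof of Theorem 3.1.* Let $a=1$, and suppose that the conclusion fails. Then for each $n$ there is a $(1/n)$-variant, with an initial history and a tie-breaking rule, in which action 1 is not almost surely learned on $J$. Index its parameters by $n$, and put $\lambda_n=\sigma_n/\tau_n$.

*Step 1: removing sampling error.* Fix $n$. After division by $\tau_n$, each numerator and denominator in (2) has the form

$$U_t(z)=\frac1{\tau_n}\sum_{\ell<t}v_n(\theta_\ell,\mathbf a_\ell)\,g^i_n\big((x^i_\ell-z)/\tau_n\big).$$

Here $\mathbf a_\ell$ is the action profile, and $v_n$ is the indicator of one of player $i$'s actions, possibly multiplied by her payoff. Let $\bar U_t(z)$ be the sum over $1\le\ell<t$ of the conditional expectations of these terms given the preceding history.

The terms are bounded. By the Azuma–Hoeffding inequality and the Borel–Cantelli lemma, $(U_t(z)-\bar U_t(z))/t\to0$ almost surely for all rational $z$. These functions of $z$ are equicontinuous, since $g^i_n$ is uniformly continuous. The convergence is therefore uniform on compact sets.

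For each $n$, fix a realization on which this convergence holds and action 1 is not learned on $J$. Call a period $t_n$ *late* if $t_ne^{-n}\ge n$ and each of the finitely many errors $|U_t(z)-\bar U_t(z)|/t$ is below $1/n$ whenever $t\ge t_ne^{-n}$ and $z$ is within distance 1 of $J$. All sufficiently large periods are late.

*Step 2: magnified play converges to a solution.* Take any $z_n\in J$ and any late $t_n$. With $t(r)=\lceil t_ne^r\rceil$, define

$$\beta^i_n(r,x)=b^i_{t(r)}(z_n+\tau_nx),\qquad \Psi^i_n(r,x)=\hat u^i_{t(r)}(1,z_n+\tau_nx)-\hat u^i_{t(r)}(0,z_n+\tau_nx),$$

setting $\Psi^i_n=0$ if an estimate is undefined. The $\beta^i_n$ are the marginals of a pure pattern $\mu_n$, and they obey the $\Psi^i_n$. Pass to a subsequence as in Lemma A.1 along which also $z_n\to\theta\in J$.

Let $\tilde\mu_n$ be the distribution of actual actions under $\mu_n$ in the $n$th variant, and put

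$$\psi_n(r,y,\eta)=\phi(z_n+\tau_ny)\sum_{\mathbf a}v_n(z_n+\tau_ny,\mathbf a)\,\tilde\mu_n(\mathbf a),$$

with value zero when $z_n+\tau_ny\notin\Theta$. The term of $\bar U(z_n+\tau_nx)$ for period $t(r)$ is the integral of $g^i_n(y+\lambda_n\eta^i-x)\,\psi_n$ over $(y,\eta)$. It is bounded uniformly in $n$ and $r$. Write the sum over periods as an integral and substitute $t_ne^r$ for the period. Since $t_n$ is late, for each fixed $(s,x)$ we obtain

$$\frac{U_{t(s)}(z_n+\tau_nx)}{t_ne^s}=\int_Z\mathbf 1\{r<s\}e^{r-s}g^i_n(y+\lambda_n\eta^i-x)\,\psi_n+o(1).$$

By A1 and A2, the coefficients $\phi\,v_n$ converge boundedly and pointwise to $\phi(\theta)v(\theta,\mathbf a)$, where $v$ uses the unperturbed payoffs. Also, $\tilde\mu_n\to\mu^\varepsilon$ weak-star. By Lemma A.1(a), the normalized numerators and denominators in (2) converge to $\phi(\theta)$ times those in (4). The limiting denominators are positive, so $\Psi^i_n\to\Delta^i$ pointwise. By Lemma A.1(b), $\mu$ is a solution at $\theta$.

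*Step 3: contagion starts.* Choose $J_0=[c,d]\subseteq J$, with $c<d$, on which action 1 is obviously dominant. Suppose that for infinitely many $n$ it is not learned on $J_0$. For these $n$, choose $z_n\in J_0$ and a late $t_n$ at which some player intends 0 at $z_n$. Step 2 yields a solution at a state in $J_0$ with $\Delta^i(0,0)\le0$ for some $i$. This contradicts obvious dominance. Hence action 1 is learned on $J_0$ for all large $n$.

*Step 4: contagion does not stop.* For each $n$, action 1 fails to be learned on $[\min J,d]$ or on $[c,\max J]$. The two cases are mirror images, so assume that the first occurs infinitely often. Let

$$k_n=\inf\{x\in[\min J,c]:\ \text{action 1 is learned on }[x,d]\}.$$

Action 1 is learned on $[k_n+\tau_n/n,\,d]$, but not on $J\cap[k_n-\tau_n/n,\,d]$. There are therefore arbitrarily large periods $t_n$ in which some player intends 0 at a signal $z_n\in J$ with $|z_n-k_n|\le\tau_n/n$. Choose $t_n$ late, and so large that both players intend 1 on $[k_n+\tau_n/n,d]$ from period $t_ne^{-n}$ onward.

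Then $\beta^i_n(r,x)=1$ whenever $r\ge-n$ and $2/n\le x\le(d-z_n)/\tau_n$, and the upper bound tends to infinity. In the solution given by Step 2, both players therefore intend 1 at all times at all positive signals, while $\Delta^i(0,0)\le0$ for some $i$. Action 1 is thus blocked at a state in $J$, a contradiction. □

*Remark on the order of limits.* Consider Table 1 under A2–A5, with $\Theta$ bounded and containing $[0,1]$, and fix $\delta\in(0,1/2)$. There is $\gamma>0$ with the following property. Whenever $\varepsilon$, $\tau$ and $\sigma/\tau$ are all below $\gamma$, almost surely, if investment is learned on $[3/4,1]$ then it is learned on $[\delta,1]$.

Otherwise, take counterexamples with $\varepsilon_n,\tau_n,\lambda_n\to0$, and repeat Steps 1, 2 and 4 with $J_0=[3/4,1]$. Use the normalized numerator of $\hat u^i(1,\cdot)$ as $\Psi^i_n$ once both actions have been tried, which happens almost surely. It converges to $\phi(\theta)N^i$. We obtain a blocking solution with $\varepsilon=0$ and $S\le0<R$, which the proof of Proposition 4.1 excludes.

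*Proof of Lemma 4.1.* We may assume $|h|\le1$. Write $h_s=h(s,\cdot)$ and $\nu_s=\int_{-\infty}^se^{r-s}h_r\,dr$. Then $|\nu_s|\le1$ and $D_s:=D(s,\cdot)=g*\nu_s$. On $L^2(\mathbb R)$, define the symmetric bilinear form $Q(f,f')=\int f\,(g*f')$. Since $0<\hat g\le1$, Plancherel's theorem gives

$$\|g*f\|_2^2\le Q(f,f). \tag{11}$$

Let $\chi_L(x)=\max\{0,1-|x|/L\}$ and $E_L(s)=Q(\chi_L\nu_s,\chi_L\nu_s)$. Define the error caused by the cutoff,

$$C_{L,s}(x)=g*(\chi_L\nu_s)(x)-\chi_L(x)D_s(x)=\int g(z)\big[\chi_L(x-z)-\chi_L(x)\big]\nu_s(x-z)\,dz.$$

*Step 1: an energy inequality.* The map $s\mapsto\chi_L\nu_s$ is Lipschitz into $L^2$, with derivative $\chi_L(h_s-\nu_s)$ for almost every $s$. Using $hD\le0$, we get

$$E_L'(s)+2E_L(s)=2\int\chi_L^2h_sD_s+2\int\chi_Lh_sC_{L,s}\le2\|C_{L,s}\|_1.$$

Since $E_L$ is bounded, we may integrate from $-\infty$. As $L\to\infty$, $g*(\chi_L\nu_s)\to D_s$ pointwise. Fatou's lemma and (11) therefore give

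$$\|D_s\|_2^2\le\liminf_{L\to\infty}\ 2\int_{-\infty}^se^{2(r-s)}\|C_{L,r}\|_1\,dr. \tag{12}$$

*Step 2: $D_s$ vanishes at infinity.* We have $\|\chi_L(\cdot-z)-\chi_L\|_1\le2|z|$, so

$$\|C_{L,r}\|_1\le2\int|z|g(z)\,dz\quad\text{for all }L\text{ and }r. \tag{13}$$

By (12), each $D_s$ is square integrable. It is also uniformly continuous, so $D_s(x)\to0$ as $|x|\to\infty$.

*Step 3: the cutoff error vanishes.* Wiener's Tauberian theorem (Rudin 1991, Theorem 9.7) states the following. If $g\in L^1$ has a nowhere vanishing Fourier transform, $f$ is bounded, and $g*f\to0$ at infinity, then $k*f\to0$ at infinity for every $k\in L^1$. We apply it with $f=\nu_r$ and $k(z)=zg(z)$. Write

$$C_{L,r}(x)=-\chi_L'(x)\,(k*\nu_r)(x)+\int g(z)\big[\chi_L(x-z)-\chi_L(x)+z\chi_L'(x)\big]\nu_r(x-z)\,dz.$$

The first term has $L^1$ norm $L^{-1}\int_{-L}^L|k*\nu_r|$, which tends to zero. The function $\chi_L'$ has $L^1$ norm 2 and total variation $4/L$. The bracket therefore has $L^1$ norm in $x$ at most $\min\{4|z|,\,2z^2/L\}$. By dominated convergence, the second term also tends to zero in $L^1$.

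Thus $\|C_{L,r}\|_1\to0$ for every $r$. By (13) and dominated convergence, the right side of (12) is zero. Since $D_s$ is continuous, it vanishes identically for every $s$. □
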